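\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Qm}{\mathbf{Q}}
\newcommand{\Sg}{\boldsymbol{\Sigma}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{{\sf T}}

\begin{document}
\title{Large Deviations of Learned Stealth Attacks\\ on Linearized State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stealth attack built from a sample covariance matrix has a random data integrity cost. Sun, Esnaola, Tulino, and Poor obtained the first-order limit of this cost and gave bounds for its variance, but left its distribution open. We prove a full large deviation principle for the cost, with speed equal to the square of the sample size. The state variables are Gaussian, the signal spectrum is bounded and convergent, and the number of samples per state variable tends to any $\beta>0$. The rate function is the Legendre transform of a function given in closed form by two scalar equations. These equations are always solvable for the upper tail, and for both tails when $\beta>1$. Where they are not solvable, the function is the limit of the same closed form at finite size. The known ergodic performance is the unique zero of the rate function. The curvature at that zero gives the exact asymptotic variance, and the fluctuations are Gaussian.
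\end{abstract}

\begin{IEEEkeywords}
Data injection attack, stealth attack, random matrix theory, large deviations, variance of performance
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ata} injection attacks corrupt the state estimate of a power system by altering its measurements \cite{liu}. In a Bayesian setting the attacker must balance the damage against the risk of detection \cite{kosut}. The stealth attacks of \cite{sun17,sun20} measure the first by a mutual information and the second by a Kullback-Leibler divergence. The best Gaussian attack depends on the covariance matrix of the state variables, which the attacker has to learn from historical data. The cost $F$ of the learned attack is therefore random.

The mean of $F$ is bounded for finite systems in \cite{sun19}. Sun, Esnaola, Tulino, and Poor \cite{source} let the number $k$ of samples grow in proportion to the number $n$ of state variables. They obtain the limit of $F/n$ \cite[Theorem 6]{source} and state bounds for the variance of $F$ \cite[Theorem 7]{source}. They leave the distribution open, because $F$ combines a trace and a log-determinant of two different random matrices. These results do not give the probability that an attack performs markedly better or worse than its average.

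In this paper we determine these probabilities on the exponential scale. Let $N=k-1$ and $N/n\to\beta\in(0,\infty)$, and let the signal spectrum be bounded and convergent (Assumption \ref{as}). Theorem \ref{th:ldp} shows that $F/N$ obeys a large deviation principle with speed $N^2$. The limiting cumulant generating function $\Psi$ has a closed form in two scalar unknowns. The only exception can occur in the lower tail with $\beta\le1$, where $\Psi$ is still the limit of that closed form at finite size. The limit in \cite{source} is recovered from $\Psi'(0)$. Theorem \ref{th:clt} shows that $\Psi''(0)$ is the exact asymptotic variance, and this reveals that the lower variance bound in \cite{source} needs a correction.

Gaussian fluctuations of spectral statistics are well understood \cite{bai,hkns}, including joint fluctuations of several sample covariance matrices \cite{lly}. Theorem \ref{th:clt} is a short consequence of that theory, and our main contribution is Theorem \ref{th:ldp}. Explicit large deviations of log-determinants are known for white populations, through the Coulomb gas method \cite{kaza,chen} or, without the identity shift, through independent Gamma factors \cite{rouault}. A general population has no such eigenvalue density or factorization. For that case, spherical integrals give the rate function of the spectral measure through an infinite-dimensional variational problem \cite{gz}.

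The closest formula to ours is due to Chekhov and Palamarchuk \cite{cp}. They solve a related Hermitian matrix integral formally, for large external field, by dropping a derivative term from its Schwinger-Dyson equations. Our functions $\Ec$ and $h$ below have the form of their solution, and they also observed the stationarity property used in Lemma \ref{le:der}. We prove that such a formula is the true limit in our real model, for every exponent and every bounded convergent spectrum. For negative powers of the determinant we use a duality of a standard type \cite{desrosiers}. For positive powers, which govern the lower tail of $F$, we introduce a maximum principle that removes one eigenvalue at a time. To our knowledge this argument is new.

Section \ref{s:model} gives the system model, and Section \ref{s:learn} gives the learning scenario and the cited results. Section \ref{s:det} treats the determinant term. The large deviations and the variance are obtained in Sections \ref{s:ldp} and \ref{s:var}. Section \ref{s:num} evaluates the formulas, and Section \ref{s:con} concludes.

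\section{System Model}\label{s:model}

\subsection{Linearized Bayesian Model}
Without an attack the operator observes $Y^m=\Hm X^n+Z^m$. The Jacobian $\Hm\in\mathbb{R}^{m\times n}$ has full column rank. The state $X^n\sim\mathcal N(\mathbf 0,\Sg_{XX})$, with $\Sg_{XX}$ positive definite, is independent of the noise $Z^m\sim\mathcal N(\mathbf 0,\sigma^2\Id)$. We write $\Sg_{YY}=\Hm\Sg_{XX}\Hm^\T+\sigma^2\Id$. Logarithms are natural, and $|\cdot|$ of a matrix is its determinant.

\subsection{Stealth Attacks}
The attacker adds an independent vector $A^m\sim\mathcal N(\mathbf 0,\Sg_{AA})$, which produces $Y_A^m=Y^m+A^m$. The data integrity cost is \cite{sun17,sun20}
\begin{equation}\label{cost}
I(X^n;Y_A^m)+D(P_{Y_A^m}\|P_{Y^m})=\tfrac12\left(\tr(\Sg_{YY}^{-1}\Sg_{AA})-\log|\Sg_{AA}+\sigma^2\Id|+\log|\Sg_{YY}|\right).
\end{equation}
It is smallest at $\Sg_{AA}=\Hm\Sg_{XX}\Hm^\T$.

\section{Learning Scenario}\label{s:learn}

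\subsection{Setting}
As in \cite{source}, the attacker knows $\Hm$ and replaces $\Sg_{XX}$ by the unbiased sample covariance matrix of $k=N+1$ independent states. Let $F$ be the resulting value of \eqref{cost}. Let $\lambda_1,\dots,\lambda_n$ be the nonzero eigenvalues of $\Hm\Sg_{XX}\Hm^\T/\sigma^2$, and put $a_j=\lambda_j/(1+\lambda_j)$. Diagonalizing as in \cite[Theorem 5]{source}, we may take
\begin{equation}\label{F}
2F=\frac1N\sum_j a_j\|g_j\|^2-L(\boldsymbol\lambda)+\sum_j\log(1+\lambda_j),\qquad
L(\boldsymbol\lambda)=\log\Big|\Id+\frac1N\sum_j\lambda_jg_jg_j^\T\Big|,
\end{equation}
where $g_1,\dots,g_n$ are independent standard Gaussian vectors in $\mathbb R^N$.

\begin{assumption}\label{as}
As $n\to\infty$, $N/n\to\beta\in(0,\infty)$ and $\max_j\lambda_j\to\lambda_*<\infty$. The empirical distribution of the $\lambda_j$ converges weakly to the law of a random variable $\Lambda$ with $\PP(\Lambda>0)>0$.
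\end{assumption}

This includes the model of \cite{source}, in which $n_0$ fixed eigenvalues are each repeated $n/n_0$ times. Let $\eta\in(0,1)$ be the unique solution of $\eta+\beta^{-1}\EE[\eta\Lambda/(1+\eta\Lambda)]=1$, and put
\[
a=\frac{\Lambda}{1+\Lambda},\qquad b=\frac{\eta\Lambda}{1+\eta\Lambda},\qquad \kappa=\frac{\EE[b^2]}{\beta}\in(0,1),\qquad \theta_*=1+\frac1{\lambda_*}.
\]
For $t\in\mathbb R$ and $\yv\in(0,\infty]^n$, define
\[
\Phi_N(t,\yv)=-2\log\EE\Big[\Big|\Id+\sum_j g_jg_j^\T/y_j\Big|^{-t/2}\Big].
\]
If $\theta\max_ja_j<1$, the weight $e^{\theta a_j\|g_j\|^2/2}$ only rescales $g_j$ by $(1-\theta a_j)^{-1/2}$. Hence
\begin{equation}\label{tilt}
2\log\EE\, e^{N\theta F}=N\sum_j\big[\theta\log(1+\lambda_j)-\log(1-\theta a_j)\big]-\Phi_N(N\theta,\yv),\qquad y_j=\frac{N(1-\theta a_j)}{\lambda_j}.
\end{equation}
This identity removes the mismatch between the two matrices in \eqref{F}.

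\subsection{Auxiliary Results from Random Matrix Theory}

\begin{theorem}[{\cite[Section 5.5]{hp}, \cite[Section I.3]{st}}]\label{th:gas}
Let $U$ be continuous on $[0,\infty)$ with $\liminf_{x\to\infty}U(x)/x>0$. Let $p_N/N\to p>0$ and $\gamma_N/N\to\gamma>0$, and put $V(x)=U(x)-\gamma\log x$. Then
\[
\frac{-2}{N^2}\log\int_{\mathbb R_+^{p_N}}\prod_{i<j}|x_i-x_j|\prod_ix_i^{\gamma_N/2}e^{-NU(x_i)/2}\,d\mathbf x
\to\min_\mu\Big\{\int V\,d\mu-\iint\log|x-\tilde x|\,d\mu\,d\mu\Big\},
\]
where $\mu$ ranges over positive measures of mass $p$. A measure of mass $p$ with bounded density and compact support in $(0,\infty)$ is the minimizer if $V(x)-2\int\log|x-\tilde x|\,d\mu(\tilde x)$ is constant on its support and no smaller elsewhere.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.2 and Proposition 2.3]{hkns}}, real Gaussian case]\label{th:hkns}
Let $\mathcal V(\boldsymbol\lambda)=\min_{u>0}\{N(u-1-\log u)+\sum_j\log(1+u\lambda_j)\}$. Under Assumption \ref{as}, $L-\EE L$ converges in distribution to $\mathcal N(0,-2\log(1-\kappa))$, and $\EE L-\mathcal V\to\frac12\log(1-\kappa)$.
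\end{theorem}

\section{Asymptotic Results for the Determinant Term}\label{s:det}

\subsection{The Closed Form}
Let $s>0$ and $t\in\mathbb R$. Let $\rho$ be a finite measure on $[\epsilon,\infty]$ for some $\epsilon>0$. Mass at $\infty$ contributes nothing below, and $|\rho|$ denotes the mass of $[\epsilon,\infty)$. For $u>0$ and $w\in\mathbb R$, put
\[
q=u-w,\qquad r(y)=\sqrt{(y-q)^2+4uy}=\sqrt{(y+u+w)^2-4uw},\qquad z(y)=\frac{2}{y+u+w+r(y)}.
\]
For $y>0$ these satisfy
\begin{equation}\label{alg}
yz=(1-uz)(1-wz),\qquad rz=1-uwz^2,\qquad 2uwz=y+u+w-r,\qquad 0<z<\frac1{\max\{u,w\}}.
\end{equation}
A tilde marks evaluation at a second variable $\tilde y$, and $d\tilde\rho$ means $d\rho(\tilde y)$. The two scalar equations for $(u,w)$ are
\begin{equation}\label{sys}
s=u\Big(1+\int\frac{1-wz}{r}\,d\rho\Big),\qquad t=w\Big(1+\int\frac{1-uz}{r}\,d\rho\Big).
\end{equation}
They force $u\le s$ and place $w$ between $0$ and $t$. By \eqref{alg}, they imply
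\begin{equation}\label{sys2}
s=u+\int\frac{r+q-y}{2r}\,d\rho,\qquad s+t=u+w+\int\Big(1-\frac yr\Big)d\rho,\qquad s-t=q\Big(1+\int\frac{d\rho}{r}\Big),
\end{equation}
and the first two of these are equivalent to \eqref{sys}. At a solution, define
\begin{align}
\Ec(s,t,\rho)={}&tu+sw-\frac{uw}2-\frac{3st}2-\frac{s^2}2\log\frac us-\frac{t^2}2\log\frac wt+\frac{(s-t)^2}2\log\frac q{s-t}\nonumber\\
&-\int\big[uwz+s\log(1-wz)+t\log(1-uz)\big]d\rho+\frac12\iint\log(1-uwz\tilde z)\,d\rho\,d\tilde\rho.\label{E}
\end{align}
The ratios $w/t$ and $q/(s-t)$ are read from \eqref{sys} and \eqref{sys2}, so they are positive and smooth also at $t=0$ and $t=s$. We have $\Ec=0$ when $t=0$ or $|\rho|=0$. We write $\Ec(s,t,\yv)$ when $\rho=\sum_j\delta_{y_j}$, and call this the discrete case.

We will use the following \emph{scaling}. If $s$, $t$, the points of $\rho$, and the mass of $\rho$ are all multiplied by $c>0$, then $(u,w)$ is multiplied by $c$ and $\Ec$ by $c^2$.

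\begin{lemma}\label{le:ex}
System \eqref{sys} has at most one solution with $u>0$, and its Jacobian there is nonsingular. A solution exists (a) in the discrete case if $s\notin\mathbb Z$, (b) if $t\ge0$, and (c) if $s>|\rho|$.
\end{lemma}

\begin{proof}
The case $|\rho|=0$ is immediate. Otherwise, by \eqref{sys2}, the solutions are the critical points of
\[
J(u,q)=2u(q-u)+2(s+t)u-2sq+\int(r-y-2u+q)\,d\rho.
\]
Since $r$ is concave in $u$ and strictly convex in $q$, we have $J_{uu}<0<J_{qq}$. This gives uniqueness and nonsingularity.

In case (a), for each $u\in(\max\{s-|\rho|,0\},s)$ the first equation in \eqref{sys2} has a unique root $q(u)$. It suffices to show that
\[
\tfrac12J_u=q-2u+s+t-\sum_j(1-y_j/r_j)
\]
changes sign along this curve. As $u\uparrow s$, we have $q\to-\infty$ and $J_u\to-\infty$. If $s>|\rho|$ and $u\downarrow s-|\rho|$, then $q\to\infty$ and $J_u\to\infty$. Now let $s<|\rho|$ and $u\downarrow0$. The distance from $q$ to $\{y_j\}$ must tend to zero. Otherwise, along a subsequence, each $(r_j+q-y_j)/(2r_j)$ would tend to $0$ or $1$, and $s$ would be an integer. Thus $\min_jr_j\to0$ and $J_u\to\infty$.

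For (b) and (c), approximate $\rho$ by measures with atoms of mass $1/l$, and $s$ by numbers $s_l$ with $ls_l\notin\mathbb Z$. Solutions exist by (a) and scaling, and they are bounded. In case (b), $w\ge0$ and $r\ge y$ give $u\ge s/(1+\int d\rho/y)$. In case (c), \eqref{sys2} gives $u\ge s-|\rho|$. So a subsequence converges to a solution with $u>0$.
\end{proof}

By the implicit function theorem, a solution persists under small changes of $(s,t,\rho)$, with the weak topology for $\rho$. The solution and $\Ec$ are continuous in these data. They are analytic when $s$, $t$, and the reciprocals $1/y$ of the points of $\rho$ vary analytically. Define
\begin{equation}\label{h}
h(y)=uwz\Big(1+\int\frac{\tilde y\tilde z}{\tilde r(1-uwz\tilde z)}\,d\tilde\rho\Big),\qquad
B(y,\tilde y)=\frac{y\tilde y}{r\tilde r}\,\frac{uwz\tilde z}{(1-uwz\tilde z)^2}.
\end{equation}

\begin{lemma}\label{le:der}
Fix $s$. Let $t$ be affine in a parameter, and let the points of $\rho$ move smoothly with it. Put $\ell=\log y$, and denote derivatives in the parameter by dots. Wherever \eqref{sys} is solvable,
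\begin{align}
\dot\Ec&=\Ec_1\dot t-\int h\dot\ell\,d\rho,\label{d1}\\
\ddot\Ec&=\Ec_2\dot t^2-2\dot t\int\frac{u(1-wz)}r\dot\ell\,d\rho-\int(yh'\dot\ell^2+h\ddot\ell)\,d\rho-\iint B\,\dot\ell\,\dot{\tilde\ell}\,d\rho\,d\tilde\rho,\label{d2}
\end{align}
where
\[
\Ec_1=u-s-t\log\frac wt-(s-t)\log\frac q{s-t}-\int\log(1-uz)\,d\rho,\qquad \Ec_2=\log\frac{qt}{w(s-t)}.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $t\notin\{0,s\}$. Treat $u,w$ in \eqref{E} as free variables. From \eqref{alg}, $\partial_yz=-z/r$ and $\partial_uz=-z(1-wz)/r$. Thus the $u$-derivatives of $uwz$, $\log(1-wz)$, $\log(1-uz)$, and $\log(1-uwz\tilde z)$ are
\[
\frac{w(1-uz)}r,\qquad\frac{wz}r,\qquad-\frac1r,\qquad-\frac{w(1-uz-u\tilde z+uwz\tilde z)}{r\tilde r}.
\]
Put $S=1+\int d\rho/r$ and $T=\int z\,d\rho/r$. The defects in \eqref{sys} are $\Delta_1=s-u(S-wT)$ and $\Delta_2=t-w(S-uT)$. Then
\[
\partial_u\Ec=-\frac{s^2}{2u}+\frac{(s-t)^2}{2q}+tS-swT-\frac{wS^2}2+uwST-\frac{uw^2T^2}2=\frac{(\Delta_1-\Delta_2)^2}{2q}-\frac{\Delta_1^2}{2u}.
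\]
By the symmetry $(s,u)\leftrightarrow(t,w)$, the derivative $\partial_w\Ec$ is also quadratic in the defects. Hence first and second derivatives along solutions can be computed with $(u,w)$ held fixed.

The $t$-derivatives are then $\Ec_1$ and $\Ec_2$. The derivative in $-\ell$, per unit mass at $y$, is
\begin{equation}\label{frozen}
\frac{yz}r\Big[\frac{sw}{1-wz}+\frac{tu}{1-uz}-uw-\int\frac{uw\tilde z}{1-uwz\tilde z}\,d\tilde\rho\Big].
\end{equation}
Substitute \eqref{sys} for $s$ and $t$, and use the following consequence of \eqref{alg}:
\[
\big[(1-uz)(1-w\tilde z)+(1-wz)(1-u\tilde z)\big](1-uwz\tilde z)=z\tilde z(y\tilde r+\tilde yr).
\]
This shows that \eqref{frozen} equals $h(y)$ for every $y$. The derivatives of \eqref{frozen} in $t$, in $\ell$, and in $\tilde\ell$ per unit mass are $u(1-wz)/r$, $yh'$, and $B$. This proves \eqref{d1} and \eqref{d2}.
\end{proof}

\begin{lemma}\label{le:h}
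Suppose that \eqref{sys} is solvable. Then $h(0)=\min\{s,t\}$ and, off the support of $\rho$,
\begin{equation}\label{PM}
2h=P-rM,\qquad P(y)=s+t+y-\int\frac{y\,d\tilde\rho}{y-\tilde y},\qquad M(y)=1-\int\frac{\tilde y\,d\tilde\rho}{\tilde r(y-\tilde y)}.
\end{equation}
In the discrete case, with $h_j=h(y_j)$,
\begin{equation}\label{loop}
(s-h)(t-h)-yh+y\sum_j\frac{h-h_j}{y-y_j}=0\qquad(y>0).
\end{equation}
If $t=-\tau<0$, then
\begin{equation}\label{hb}
-\tau\le h<0,\qquad0<h'\le\frac{|h|}r,\qquad|B|\le\frac{y\tilde y}{4r\tilde r},
\end{equation}
and in the discrete case also $y|h|\le\tau(s+\tau)$ and $\sum_j|h_j|\le s\tau$.
\end{lemma}

\begin{proof}
By \eqref{alg}, $y=1/z-u-w+uwz$. Therefore
\[
\frac{uwz\tilde z}{1-uwz\tilde z}=-\frac{uw(z-\tilde z)}{y-\tilde y}=\frac12\Big(\frac{r-\tilde r}{y-\tilde y}-1\Big).
\]
Inserting this in \eqref{h} and using the second equation in \eqref{sys2} gives \eqref{PM}. The third equation in \eqref{sys2} then gives $2h(0)=s+t-|s-t|$.

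In the discrete case, $h(P-h)=(P^2-r^2M^2)/4$ is a rational function with poles only at the $y_j$. Since $h$ is regular there, its principal parts are those of $-y\sum_jh_j/(y-y_j)$. It is bounded at infinity because $h=O(1/y)$, and it equals $st$ at zero. So it equals $st-y\sum_jh_j/(y-y_j)$, which is \eqref{loop}.

If $t<0$, then $w<0$ and $1-uwz\tilde z\ge1$. Differentiating \eqref{h} gives
\[
h'=\frac{|uwz|}r\Big(1+\int\frac{\tilde y\tilde z}{\tilde r(1-uwz\tilde z)^2}\,d\tilde\rho\Big).
\]
Together with $h(0)=-\tau$ and $x/(1+x)^2\le1/4$, this proves \eqref{hb}. Since $h$ increases, \eqref{loop} gives $y|h|\le(s+|h|)(\tau-|h|)$. Letting $y\to\infty$ in \eqref{loop} gives $\sum_j|h_j|=s\tau+\lim yh\le s\tau$.
\end{proof}

\subsection{Positive Powers of the Determinant}
Let $D_j=y_j\,\partial/\partial y_j$ and $f_j=-D_j\Phi_N$. Equation \eqref{pde} below is a member of Muirhead's family of equations for hypergeometric functions of matrix argument \cite{muirhead}. We derive it directly.

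\begin{lemma}\label{le:pde}
Each $f_j$ lies between $0$ and $t$. Moreover, $\sum_j|f_j|\le N|t|$ and $y_j|f_j|\le|t|(N+|t|)$. If $y_1<y_j$ for all $j\ge2$, and $c_j=y_1/(y_j-y_1)$, then
\begin{equation}\label{pde}
(N-f_1)(t-f_1)-y_1f_1-\sum_{j\ge2}c_j(f_1-f_j)+2D_1f_1=0.
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi_j=1/y_j$, $\Qm=(\Id+\sum_j\xi_jg_jg_j^\T)^{-1}$, $R_{ij}=g_i^\T\Qm g_j$, $\Dc=|\Qm|^{t/2}$, and $Z=\EE\Dc$. Subscripts on $Z$ denote derivatives in $\xi$. Then $Z_j=-\frac t2\EE[R_{jj}\Dc]$ and $f_j=t\,\EE[\xi_jR_{jj}\Dc]/Z$. The bounds follow from $0\le\xi_jR_{jj}\le1$, $\sum_j\xi_jR_{jj}=N-\tr\Qm$, and $R_{jj}\le\|g_j\|^2$, together with the integration by parts formula $\EE[\|g_j\|^2\Dc]=(N-f_j)Z$.

Gaussian integration by parts in $g_1$ also gives
\[
\EE[R_{11}\Dc]=\EE\big[\big((1-\xi_1R_{11})\tr\Qm-(t+1)\xi_1g_1^\T\Qm^2g_1\big)\Dc\big].
\]
Put $T_j=R_{11}R_{jj}+(t+1)R_{1j}^2$. Since $g_1^\T\Qm^2g_1=R_{11}-\sum_j\xi_jR_{1j}^2$, we obtain
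\begin{equation}\label{ibp}
\EE[R_{11}\Dc]=\EE\Big[\Big(N-\sum_j\xi_jR_{jj}-(N+t+1)\xi_1R_{11}+\xi_1\sum_j\xi_jT_j\Big)\Dc\Big].
\end{equation}
Direct differentiation gives $t\,\EE[T_1\Dc]=4Z_{11}$. For $j\ge2$, add $x(g_1g_j^\T+g_jg_1^\T)$ to $\Qm^{-1}$. By rotation invariance, the effect on $Z$ is to shift $\xi_1$ and $\xi_j$ by $\pm x^2/(\xi_1-\xi_j)+O(x^4)$. Two derivatives at $x=0$ yield $t\,\EE[T_j\Dc]=2(Z_1-Z_j)/(\xi_1-\xi_j)$. Multiplying \eqref{ibp} by $t/2$ and collecting terms gives
\[
\tfrac12NtZ+(N+t+y_1)\xi_1Z_1+2D_1^2Z+\sum_{j\ge2}c_j(\xi_1Z_1-\xi_jZ_j)=0.
\]
Finally, substitute $\xi_jZ_j=-f_jZ/2$ and $D_1^2Z=(f_1^2/4+D_1f_1/2)Z$.
\end{proof}

Equations \eqref{loop} and \eqref{pde} nearly agree. The next proposition turns this into an estimate. It takes $s$ to be a non-integer close to $N$, so that \eqref{sys} is solvable for every spectrum.

\begin{proposition}\label{pr:neg}
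Fix $\epsilon_0>0$. As $K\to\infty$,
\[
\Phi_N(-\tau,\yv)-\Ec(s,-\tau,\yv)=o(K^2),
\]
uniformly over $n\le K$, $1\le N\le K$, $0<\tau\le K$, $N<s<N+1$, and $\yv\in[\epsilon_0K,\infty]^n$.
\end{proposition}

\begin{proof}
Fix $0<\epsilon<\min\{\epsilon_0,1/4\}$ and take $K$ large. We write $C_\epsilon$ for constants that depend only on $\epsilon$. Put $t=-\tau$, $\phi_N=\Phi_N-\Ec$, and $\bar y=\min_jy_j$. By Lemma \ref{le:der}, $D_j\phi_N=h_j-f_j$, so $|D_j\phi_N|\le\tau$.

\emph{Step 1: Terminal cases.} Both $\Phi_N$ and $\Ec$ vanish when all $y_j=\infty$. Integrate along the ray through $\yv$, using the bounds in Lemmas \ref{le:h} and \ref{le:pde}. This gives
\[
|\phi_N|\le2\int_{\bar y}^\infty\min\{sK,3K^3/x\}\,\frac{dx}x.
\]
If $\bar y\ge K/\epsilon$ or $N\le\epsilon K$, this is at most $C\epsilon\log(1/\epsilon)K^2$, with $C$ absolute.

Assume from now on that $N>\epsilon K$ and $\epsilon K\le\bar y<K/\epsilon$, and label the coordinates so that the first is smallest. Lowering it to $y^*=(1-\epsilon)\bar y$ changes $\phi_N$ by at most $2\epsilon K$. With $\bar y$ now fixed, we bound $\phi_N$ on the compact set
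\[
\Omega=\{0\le y_1\le y^*,\ \bar y\le y_j\le\infty\text{ for }j\ge2\}.
\]

\emph{Step 2: The face $y_1=0$.} Let $\yv^-=(y_2,\dots,y_n)$. As $y_1\to0$, the product of $y_1$ and the determinant in $\Phi_N$ tends to $\|g_1\|^2$ times the determinant formed from the projections of $g_2,\dots,g_n$ on $g_1^\perp$. By dominated convergence,
\[
\Phi_N(t,\yv)+t\log y_1\to\Phi_{N-1}(t,\yv^-)-2\log\EE\|g_1\|^\tau.
\]
With $\psi$ the digamma function,
\[
2\log\EE\|g_1\|^\tau=\int_N^{N+\tau}\big(\log2+\psi(x/2)\big)dx=\int_N^{N+\tau}\log x\,dx+O(\tau/N).
\]

Next consider the solution of \eqref{sys} for $(s-1,t,\yv^-)$. It has $q>0$. Near it, the terms of index $1$ in the first two equations of \eqref{sys2} are analytic at $y_1=0$, where they both equal $1$. By Lemma \ref{le:ex} and the implicit function theorem, the solution for $(s,t,\yv)$ converges to it. Then $z_1\to1/u$ and $(1-uz_1)/y_1\to1/q$. The terms of \eqref{E} that involve index $1$ add up to
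\[
-w-(s-\tfrac12)\log\frac qu-t\log\frac{y_1}q+\sum_{j\ge2}\log(1-wz_j)+o(1).
\]
Consequently,
\[
\Ec(s,t,\yv)+t\log y_1\to\Ec(s-1,t,\yv^-)+\chi(s)-\chi(s-1),
\]
where $\chi(x)=-\frac32xt+\frac12x^2\log x-\frac12(x-t)^2\log(x-t)$. Its derivative is $\chi'(x)=-\int_x^{x+\tau}\log v\,dv$.

Both limits hold jointly with variations of $\yv^-$. So $\phi_N$ extends continuously to $\Omega$, and
\begin{equation}\label{face}
|\phi_N(0,\yv^-)-\phi_{N-1}(\yv^-)|\le C_\epsilon,
\end{equation}
where $\phi_{N-1}$ is formed with $s-1$.

\emph{Step 3: A lower bound for $r$.} We claim that at every point of $\Omega$ with $y_1>0$,
\begin{equation}\label{rlow}
r(y)^2\ge Ky/C_\epsilon\qquad(0<y\le y^*).
\end{equation}
If $q\ge(1-\epsilon/2)\bar y$, then $r(y)\ge q-y\ge\epsilon\bar y/2$, which suffices. Otherwise $y_j-q\ge\epsilon y_j/2$ for $j\ge2$, and
\[
\frac{r_j+q-y_j}{2r_j}=\frac{2uy_j}{r_j(r_j+y_j-q)}\le\frac{uy_j}{(y_j-q)^2}\le\frac{4u}{\epsilon^3K}.
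\]
The term with $j=1$ is at most one. So \eqref{sys2} gives $s-1\le u(1+4\epsilon^{-3})$, and \eqref{rlow} follows from $r^2\ge4uy$.

Put $x=y_1/y^*$. Since $y^*\le K/\epsilon$, \eqref{rlow} implies
\begin{equation}\label{sqrt}
\frac{y_1}{r_1}+\int_0^{y_1}\frac{dy}{r(y)}\le C_\epsilon\sqrt x.
\end{equation}

\emph{Step 4: A linear equation.} By \eqref{d2}, $D_1h_1=y_1h'(y_1)+B(y_1,y_1)$. Subtracting \eqref{pde} from \eqref{loop} at $y=y_1$ gives $\Lc\phi_N=\mathcal R$, where
\begin{gather*}
\Lc=2D_1^2-d\,D_1+\sum_{j\ge2}c_jD_j,\qquad d=N+t+y_1+\sum_{j\ge2}c_j-h_1-f_1,\\
\mathcal R=(N-s)(t-h_1)+y_1h'(y_1)+2B(y_1,y_1).
\end{gather*}
Since $h_1-t=\int_0^{y_1}h'$, \eqref{hb} and \eqref{sqrt} give $|\mathcal R|\le C_\epsilon K\sqrt x$. Dividing \eqref{loop} by $h_1<0$ and using \eqref{hb} gives
\[
s+t+y_1+\sum_{j\ge2}c_j-h_1=\frac{st+\sum_{j\ge2}c_jh_j+y_1h'(y_1)}{h_1}\ge s-\frac{y_1}{r_1}.
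\]
As $f_1\le0$, it follows that $d\ge N-C_\epsilon\ge\epsilon K/2$.

\emph{Step 5: The maximum principle.} Let $W=C_1(x^{1/2}+x^{\epsilon K/4})$. We have $\Lc x^p=p(2p-d)x^p$, so $\Lc W\le-C_1\epsilon K\sqrt x/8$. Choose $C_1$, depending only on $\epsilon$, so large that $\Lc W<-|\mathcal R|$ for $y_1>0$ and $D_1W>K$ at $y_1=y^*$.

Consider a maximum point of $\pm\phi_N-W$ on $\Omega$. It cannot have $y_1=y^*$, because the $D_1$-derivative is negative there. Suppose that $0<y_1<y^*$, and delete any coordinates equal to $\infty$. At this point the $D_1$-derivative vanishes and the $D_1^2$-derivative is nonpositive. Each $D_j$-derivative with $j\ge2$ is also nonpositive, including when $y_j=\bar y$. Since $c_j\ge0$, this gives $\Lc(\pm\phi_N-W)\le0$, contrary to the choice of $C_1$. So the maximum is attained at $y_1=0$.

Since $W\le2C_1$, Step 1 and \eqref{face} show that at the original point
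\[
|\phi_N(\yv)|\le\sup_{[\epsilon K,\infty]^{n-1}}|\phi_{N-1}|+2\epsilon K+C_\epsilon.
\]
A terminal case is reached after at most $K$ such reductions. Thus $|\phi_N|\le C\epsilon\log(1/\epsilon)K^2+C_\epsilon K$. Let $K\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{The Limit for All Powers}

\begin{theorem}\label{th:det}
Let $N\to\infty$ with $n=O(N)$ and $y_j\ge\epsilon N$ for a fixed $\epsilon>0$. Suppose that $\rho_N=N^{-1}\sum_j\delta_{y_j/N}$ converges weakly to $\rho$ on $[\epsilon,\infty]$. For every $\theta\in\mathbb R$, the limits
\begin{equation}\label{e}
e(\theta,\rho)=\lim N^{-2}\Phi_N(N\theta,\yv)=\lim\Ec\big(1+\tfrac1{2N},\theta,\rho_N\big)
\end{equation}
exist, agree, and depend only on $(\theta,\rho)$. They equal $\Ec(1,\theta,\rho)$ whenever \eqref{sys} is solvable for $(1,\theta,\rho)$.
\end{theorem}

\begin{proof}
The last expression in \eqref{e} is defined by Lemma \ref{le:ex}(a) and scaling. By continuity, it tends to $\Ec(1,\theta,\rho)$ whenever \eqref{sys} is solvable. The case $\theta=0$ is trivial.

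\emph{The case $\theta<0$.} By Proposition \ref{pr:neg} and scaling, the two sequences in \eqref{e} differ by $o(1)$. It remains to prove convergence. Let $\yv^{[l]}$ consist of $l$ copies of each $ly_j$. Apply Proposition \ref{pr:neg} with $s=N+1/(2l)$, and again to the enlarged system with $ls$. Scaling gives
\[
N^{-2}\Phi_N(N\theta,\yv)-(lN)^{-2}\Phi_{lN}(lN\theta,\yv^{[l]})\to0\quad\text{uniformly in }l.
\]
Take two systems of large sizes $N$ and $\hat N$ whose measures are close to $\rho$, and enlarge both to size $N\hat N$. Pad the vectors with $\infty$ to equal length and sort them. Weak convergence then gives $\sum_j|1/y_j-1/\hat y_j|=o(1)$ for the enlarged vectors. By Lemma \ref{le:pde}, $\Phi_{N\hat N}$ is Lipschitz in each $1/y_j$ with constant $|\theta|(1+|\theta|)(N\hat N)^2$. So the two normalized values differ by $o(1)$. The sequence is therefore Cauchy, and its limit depends only on $(\theta,\rho)$.

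\emph{The case $\theta>0$.} Here \eqref{sys} is solvable. Since $\Phi_N$ is monotone in $t$ and $\Ec$ is continuous, it suffices to treat $\theta\ne1$ and $t=\lfloor N\theta\rfloor$. Let $\mathbf X$ be an independent $N\times t$ standard Gaussian matrix. Integrating in the two possible orders gives
\[
e^{-\Phi_N/2}=\EE\exp\Big(-\sum_j\frac{\|\mathbf X^\T g_j\|^2}{2y_j}\Big)=\EE\exp\Big(-\frac N2\sum_i\int\log(1+x_i/y)\,d\rho_N\Big).
\]
The $x_i$ are the $\min\{N,t\}$ nonzero eigenvalues of $\mathbf X^\T\mathbf X/N$. Their density is proportional to the integrand in Theorem \ref{th:gas}, with $U(x)=x$ and $\gamma_N=|N-t|-1$.

Replacing $\rho_N$ by $\rho$ changes the inner integral by $o(1)x_i$, uniformly in $x_i$. The minimum in Theorem \ref{th:gas} is concave, hence continuous, in the coefficient of $x$ in $U$. Therefore $N^{-2}\Phi_N\to\mathcal M(\rho)-\mathcal M(0)$, where $\mathcal M(\rho)$ is that minimum for
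\[
p=\min\{1,\theta\},\qquad V(x)=x-|1-\theta|\log x+\int\log(1+x/y)\,d\rho.
\]

We now identify the minimizer. We have $u,w>0$ and $u\ne w$. Put $x_\pm=(\sqrt u\pm\sqrt w)^2$, and continue $r$ to the complement of $[-x_+,-x_-]$ with $r\sim y$ at infinity. There $|z|\le(uw)^{-1/2}$, whereas $\tilde z$ stays uniformly below this value. So $h$ is bounded and analytic off the interval, and it vanishes at infinity. By \eqref{PM} and Cauchy's formula,
\begin{equation}\label{mu}
h(y)=\int\frac{x}{x+y}\,d\mu(x),\qquad d\mu=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi x}\,M(-x)\,dx\quad\text{on }[x_-,x_+].
\end{equation}
The measure $\mu$ is positive because $M(-x)>0$, and its mass is $h(0)=p$. Since $xV'(x)=2p-P(-x)$,
\[
x\Big(V'(x)-2\,\mathrm{p.v.}\!\int\frac{d\mu(\tilde x)}{x-\tilde x}\Big)=2\operatorname{Re}h(-x)-P(-x)=-M(-x)\operatorname{Re}r(-x).
\]
This is negative on $(0,x_-)$, zero on $[x_-,x_+]$, and positive on $(x_+,\infty)$. Thus $\mu$ is the minimizer.

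Finally, move each point $y$ of $\rho$ to $y/v$, for $0<v\le1$. The minimizer is continuous in $v$. By the envelope theorem and \eqref{mu}, $d\mathcal M/dv=v^{-1}\int h\,d\rho$, evaluated for the moved measure. By \eqref{d1}, this is also $d\Ec/dv$. Both $\mathcal M-\mathcal M(0)$ and $\Ec$ tend to zero as $v\to0$, so they agree at $v=1$.
\end{proof}

\section{Explicit Expression for the Large Deviations of the Data Integrity}\label{s:ldp}

For $\theta<\theta_*$, let $\rho_\theta$ be $\beta^{-1}$ times the law of $(1-\theta a)/\Lambda$. Define
\begin{equation}\label{Psi}
\Psi(\theta)=\frac1{2\beta}\EE\big[\theta\log(1+\Lambda)-\log(1-\theta a)\big]-\frac12e(\theta,\rho_\theta),\qquad
I(x)=\sup_{\theta<\theta_*}\{\theta x-\Psi(\theta)\}.
\end{equation}
By Lemma \ref{le:ex} and Theorem \ref{th:det}, $e(\theta,\rho_\theta)$ is the closed form $\Ec(1,\theta,\rho_\theta)$ of \eqref{E} in each of the following cases:
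\begin{itemize}
\item for every $\beta>0$, when $\theta\ge0$ or $\theta$ is near zero;
\item for every $\theta<\theta_*$, when $\beta>1$;
\item for every $\theta<\theta_*$ in the model of \cite{source}, unless $\beta n_0\in\{1,\dots,n_0\}$.
\end{itemize}
In all cases it is the limit of the closed form in \eqref{e}.

\begin{theorem}\label{th:ldp}
Under Assumption \ref{as}, the following hold.
\begin{enumerate}
\item For every $\theta<\theta_*$, $N^{-2}\log\EE\,e^{N\theta F}\to\Psi(\theta)$. The function $\Psi$ is convex and continuously differentiable, and it is analytic near $[0,\theta_*)$.
\item For every Borel set $\Gamma\subset\mathbb R$, with interior $\Gamma^\circ$ and closure $\overline\Gamma$,
\[
-\inf_{\Gamma^\circ}I\le\liminf\frac{\log\PP(F/N\in\Gamma)}{N^2}\le\limsup\frac{\log\PP(F/N\in\Gamma)}{N^2}\le-\inf_{\overline\Gamma}I.
\]
\item The unique zero of $I$ is
\begin{equation}\label{mean}
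\Psi'(0)=\frac1{2\beta}\EE\Big[a+\log\frac{1+\Lambda}{1+\eta\Lambda}\Big]+\frac{1-\eta+\log\eta}2.
\end{equation}
\item If $\lambda_*\PP(\Lambda=\lambda_*)<\beta$, then $x_c=\lim_{\theta\uparrow\theta_*}\Psi'(\theta)$ is finite, and $I(x)=I(x_c)+\theta_*(x-x_c)$ for $x\ge x_c$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Convergence follows from \eqref{tilt} and Theorem \ref{th:det}, and convexity passes to the limit. Analyticity near $[0,\theta_*)$ follows from Lemma \ref{le:ex}(b).

For $\theta=-\tau<0$, apply \eqref{d2} to the finite-size expression in \eqref{e}, with $\theta$ as the parameter. Here $|\dot\ell|\le1$, $|\ddot\ell|\le1$, and $0<u(1-wz)/r<1$. From \eqref{sys}, \eqref{sys2}, and $q\ge|w|$,
\[
\log\frac\tau{s+\tau}\le\Ec_2\le0,\qquad\int\frac yr\,d\rho=|\rho|+u+w-s+\tau\le|\rho|+\tau.
\]
With \eqref{hb}, these bound $\ddot\Ec$ on compact subsets of $(-\infty,0)$, uniformly in $N$. Hence the limit has a locally Lipschitz derivative there.

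2) The upper bound is Chernoff's bound, since $\Psi$ is finite near zero. For the lower bound we show that every neighborhood of a point $x$ has probability at least $e^{-N^2(I(x)+o(1))}$.

Let $x=\Psi'(\theta)$ for some $\theta<\theta_*$. Under the law tilted by $e^{N\theta F}$, differentiability gives $F/N\to x$ in probability. This yields the bound, as in the G\"artner-Ellis theorem \cite[Section 2.3]{dz}. A finite endpoint of the range of $\Psi'$ is a limit of such points, at which $I$ is no larger. Below that range, $I=\infty$.

It remains to treat $x>x_c$ when $x_c<\infty$. Then $\theta x-\Psi(\theta)$ increases in $\theta$, so $I(x)=I(x_c)+\theta_*(x-x_c)$. We make one Gaussian vector large, a mechanism familiar from quadratic forms \cite{bgr}. Let $\lambda_1$ be the largest eigenvalue, and let $F^-$ be $F$ with index $1$ removed from \eqref{F}. Part 1 holds for $F^-$ with the same $\Psi$ on $\theta<\theta_*$. So the lower bound at $x_c$ holds for $F^-/N$. The event
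\[
0\le\|g_1\|^2-2\theta_*N^2(x-x_c)\le1
\]
is independent of $F^-$. By the chi-square density, its probability is $\exp(-\theta_*N^2(x-x_c)+O(N\log N))$. On this event the two log-determinants differ by at most $\log(1+\lambda_1\|g_1\|^2/N)=O(\log N)$. Since $a_1\to1/\theta_*$, we get $F-F^-=N(x-x_c)+o(N)$. This proves the bound at $x$.

3) Wherever \eqref{sys} is solvable, \eqref{d1} gives
\begin{equation}\label{Psi1}
2\Psi'(\theta)=\frac1\beta\EE\Big[\log(1+\Lambda)+\frac{1-h(y)}{(1+\Lambda)y}\Big]-\Ec_1,\qquad y=\frac{1-\theta a}\Lambda.
\end{equation}
At $\theta=0$ we have $w=0$, $h=0$, $r=1/z=y+u$, and $u=q=\eta$. Substitution gives \eqref{mean}. The zero is unique because $\Psi$ is differentiable at the origin.

4) For $1<\theta<\theta_*$, \eqref{sys2} gives $q<0$ and $\theta-1=|q|+\int|q|\,d\rho_\theta/r$. Also $r\ge\max\{y,|q|\}$. Suppose that $q\to0$ along a sequence $\theta\uparrow\theta_*$. Dominated convergence would give $1/\lambda_*\le\PP(\Lambda=\lambda_*)/\beta$, contrary to the hypothesis. So $|q|$ stays away from zero.

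The inequalities $|q|\le w\le\theta$ and $1-uz\ge|q|/w$ now show that $\Ec_1$ is bounded. By \eqref{mu}, $0\le(1-h(y))/y\le1/x_-\le4\theta/q^2$. Thus \eqref{Psi1} is bounded and $x_c<\infty$. The formula for $I$ was shown in part 2.
\end{proof}

By the Borel-Cantelli lemma, $F/n\to\beta\Psi'(0)$ almost surely. This value is the ergodic performance in \cite[Theorem 6]{source}. Theorem \ref{th:ldp} adds the exact exponents of deviations from it. For every $x>\Psi'(0)$,
\[
\PP(F\ge Nx)=e^{-N^2(I(x)+o(1))}.
\]
The same formula holds for $\PP(F\le Nx)$ when $\inf\Psi'<x<\Psi'(0)$. The first probability is the attacker's risk of learning a poor attack. The second is the operator's risk that the released data yield an unusually good one.

\section{Exact Asymptotic Variance of the Data Integrity}\label{s:var}

\begin{theorem}\label{th:clt}
Under Assumption \ref{as}, $F-\EE F$ converges to $\mathcal N(0,v)$ in distribution and in all moments, where
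\begin{equation}\label{v}
v=\Psi''(0)=\frac12\Big(\frac{\EE[(a-b)^2]}\beta-\kappa-\log(1-\kappa)\Big)>0.
\end{equation}
\end{theorem}

\begin{proof}
At $\theta=0$ we have $h=0$, $B=0$, $\dot\ell=-a$, and $u(1-wz)/r=b$. Also, \eqref{sys} and \eqref{sys2} give $\Ec_2=\log(1-\kappa)$. So \eqref{d2} yields
\[
2\Psi''(0)=\beta^{-1}\EE[a^2]-2\beta^{-1}\EE[ab]-\log(1-\kappa),
\]
which is \eqref{v}.

Fix $t\in\mathbb R$. Put $\hat\lambda_j=\lambda_j/(1-ta_j/N)$ and $\hat L=L(\hat{\boldsymbol\lambda})$. By \eqref{tilt} with $\theta=t/N$,
\begin{equation}\label{mgf}
2\log\EE\,e^{t(F-\EE F)}=-\sum_j\big[N\log(1-ta_j/N)+ta_j\big]-t(\EE\hat L-\EE L)+2\log\EE\,e^{-t(\hat L-\EE\hat L)/2}.
\end{equation}
The first term tends to $t^2\EE[a^2]/(2\beta)$. Theorem \ref{th:hkns} applies to both spectra with the same $\kappa$. Moreover, $\partial\mathcal V/\partial\log\lambda_j=u\lambda_j/(1+u\lambda_j)$, where the minimizer $u$ tends to $\eta$. Hence $\EE\hat L-\EE L\to t\,\EE[ab]/\beta$.

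Let $\Qm$ be the inverse of the matrix in $\hat L$. The squared norm of the gradient of $\hat L$ in $(g_1,\dots,g_n)$ is at most $4N^{-1}\tr(\Qm-\Qm^2)\max_j\hat\lambda_j\le\max_j\hat\lambda_j$. By Gaussian concentration, $\hat L-\EE\hat L$ is uniformly sub-Gaussian. So, by Theorem \ref{th:hkns}, the last term in \eqref{mgf} tends to $-\frac12t^2\log(1-\kappa)$. Thus \eqref{mgf} tends to $t^2v$ for every $t$, which proves the theorem.
\end{proof}

\section{Numerical Evaluation}\label{s:num}

The values in this section come from the formulas, not from simulations. The interval stated for the variance in \cite[Theorem 7]{source} is
\[
\Big[\tfrac14\big(\sqrt{V_a}-\sqrt{V_b}\big)^2,\ \tfrac14(V_a+V_b)\Big],\qquad V_a=\frac{2\EE[a^2]}\beta,\qquad V_b=-\log\Big(1-\frac{\EE[b]}\beta\Big).
\]
Take $\beta>1$ and a constant $\Lambda\to\infty$, so that $a,b\to1$. The limiting values are as follows.
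\begin{center}
\begin{tabular}{cccc}
\hline
$\beta$ & Lower bound in \cite{source} & Exact $v$ & Upper bound in \cite{source}\\
\hline
2 & $7.01\times10^{-3}$ & $9.66\times10^{-2}$ & $4.23\times10^{-1}$\\
10 & $3.76\times10^{-3}$ & $2.68\times10^{-3}$ & $7.63\times10^{-2}$\\
100 & $4.24\times10^{-4}$ & $2.52\times10^{-5}$ & $7.51\times10^{-3}$\\
\hline
\end{tabular}
\end{center}
The exact variance is of order $\beta^{-2}$, whereas both bounds are of order $\beta^{-1}$. In the last two rows the stated lower bound fails. The cause is the value of $V_b$. By Theorem \ref{th:hkns}, the variance of the log-determinant for real data is $-2\log(1-\EE[b^2]/\beta)$.

Formula \eqref{E} also admits an independent check. When all $y_j$ are equal, Sylvester's determinant identity makes $\Phi_N$ symmetric in $n$ and $N$. This symmetry is not apparent in \eqref{E}. For $(s,t,\rho)=(2,-1,\delta_1)$, the solution is $(u,w)\approx(1.2728,-0.8780)$. For $(1,-1,2\delta_1)$, it is $(0.2728,-0.4309)$. Both give $\Ec\approx-1.0859$.

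\section{Conclusion}\label{s:con}

For Gaussian states with a bounded convergent signal spectrum, we have obtained both tails of the cost of a learned stealth attack on the exponential scale, at every ratio of samples to state variables. The same function $\Psi$ gives the ergodic performance, the exact asymptotic variance, and the rate function. The results are asymptotic, and we have not determined the subexponential factors in the tail probabilities.

\end{document}
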